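# Quickest Detection over Sensor Networks with Suppressed Alarms: The Exact Price of a Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change detectors in which a first stage proposes an alarm, a second stage confirms or suppresses it, and every suppression resets the detector. The network information projection test (NIPT) of Sargun and Koksal has this form. We ask how small Lorden's delay can be when the first stage sees only a summary of the data. If the summary retains a fraction $\rho$ of the Kullback–Leibler information and head starts are excluded, the answer is $C(\rho)$ times the unrestricted optimum, where $C$ solves a scalar timing problem. We show that $C(0)=1+1/\sqrt2$, that $C$ is algebraic for small $\rho$, and that for $\rho\ge1/2$ it is given by the first zero of the deformed exponential function. A concave cumulative sum (CUSUM) first stage with a fixed threshold cannot beat $\min\{2,1/\rho\}$, whatever its second stage. In large networks NIPT is therefore at least twice as slow as the optimum, whereas a test with a random verification time always achieves a factor below $1.708$.

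## I. Introduction

Quickest change detection (QCD) seeks to detect a change in distribution with little delay and rare false alarms. With average run length $\gamma$ and Kullback–Leibler (KL) information $I$, the best worst-case delay is asymptotically $(\log\gamma)/I$ [1], [2]. This remains attainable when post-change parameters are unknown [1], [2] and when an unknown subset of sensors is affected [3], [4]. The tests that attain it never discard substantial evidence.

Other tests gain simplicity by forgetting. The oldest examines disjoint blocks of fixed length and is asymptotically twice as slow as CUSUM [5]; see [6] for its use with transient changes. Sargun and Koksal [7], [8] run a CUSUM built from a concave statistic. They suppress alarms whose empirical distribution is close to the most likely false alarm, and then reset. The reset puts a factor of two into their delay bound [8, Theorem 5], and they leave optimality with the optimal constant as future work. Repeated inspections also appear in the Bayesian model of [9], but there the posterior survives each inspection.

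We ask what suppression can achieve at best, given that it forces a reset. We know of no earlier converse for such rules with an adaptive first stage, and of no universal guarantee below two.

The difficulty comes from the most likely false alarm itself. A history that imitates it brings the first stage close to firing while supplying little evidence. If the change then occurs, the next alarm is true but must be suppressed. A random verification time limits this loss. Equalizing a worst case by randomizing a threshold is familiar from online algorithms [10], and our converse uses the change of measure of [2].

Our contributions are as follows.

1. We determine the first-order optimal delay among all reset rules whose first stage sees a given summary, whenever one post-change law is least favorable for both stages.
2. We give a test with factor at most $1+1/\sqrt2$ for every compact class of post-change laws, including networks with unknown affected sensors and unknown local laws. No smaller universal factor is possible.
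3. We evaluate the optimal factor in closed form for $\rho\le0.131$ and for $\rho\ge1/2$.
4. We show that no second stage gives NIPT the optimal constant in a large network.

## II. Model and Problem Statement

Let $\mathcal A$ be an alphabet of $m$ letters and $\mathcal P$ its probability simplex. In a network, $\mathcal A$ is the product of the sensor alphabets. The observations $X_k$ are independent. They have a known law $f_0>0$ before the change point $t_1$, and an unknown law $g\in\mathcal G$ from $t_1$ on, where $\mathcal G\subset\mathcal P\setminus\{f_0\}$ is compact. We denote this law by $P_{g,t_1}$, write $P_g=P_{g,1}$, and use $P_\infty$ when no change occurs. Put
$$I(f)=I(f\|f_0),\qquad I_*=\min_{\mathcal G}I,\qquad b=\log\gamma .$$

The detector also receives independent uniform variables $U_k$, called coins, and $\mathcal F_k=\sigma(X_1^k,U_1^k)$. The worst average detection delay of an alarm time $t_a$ is
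$$\mathrm{WADD}_g=\sup_{n\ge0}\operatorname*{ess\,sup}E_{g,n+1}\big[(t_a-n)^+\mid\mathcal F_n\big],\qquad \mathrm{WADD}=\sup_{g\in\mathcal G}\mathrm{WADD}_g .$$
The worst case thus includes past coins. We call $I_*\mathrm{WADD}/b$ the *delay factor*. All asymptotics are as $\gamma\to\infty$ with the model fixed.

A *reset rule* consists of a stopping time $\tau\ge1$ and an event $A\in\mathcal F_\tau$. At time $\tau$ it raises the alarm if $A$ occurs. Otherwise it begins a new cycle by applying the same rule to the later observations and coins. Under any i.i.d. law, Wald's identity gives
$$Et_a=E\tau/P(A).\tag{1}$$
A rule is *admissible* if
$$E_\infty t_a\ge\gamma,\tag{2}$$
$$P_\infty(t_a\le n)\le n/\gamma\quad\text{for all }n.\tag{3}$$
Condition (3) holds for CUSUM and Shiryaev–Roberts rules at their standard thresholds, and for all e-detectors [11]. It excludes a head start [12], through which a rule could count a recent suppression as evidence. Theorem 8 treats (2) alone.

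The second stage $A$ is arbitrary. We consider two kinds of first stage.

**Summary first stage.** A map $\phi$ on $\mathcal A$ is given, for example the sum of the sensor readings, and $\tau$ is any stopping time of $(\phi(X_k),U_k)_{k\ge1}$. Writing $\phi f$ for the image of $f$, put
$$K(f)=I(\phi f\|\phi f_0)\le I(f),\qquad K_*=\min_{\mathcal G}K,\qquad \rho(g)=K(g)/I(g).$$
The law $g^\circ(x)=f_0(x)\,(\phi g)(\phi(x))/(\phi f_0)(\phi(x))$ satisfies $\phi g^\circ=\phi g$ and $I(g^\circ)=K(g)$. It is the most likely false alarm that looks like $g$ to the first stage.

**CUSUM first stage.** A continuous concave $Q$ on $\mathcal P$ is given, with $Q(f_0)<0<\min_{\mathcal G}Q$, and
$$\tau=\inf\{k:S_k\ge c\},\qquad S_k=\max_{1\le l\le k}(k-l+1)\,Q(\hat f_{X_l^k}).$$
Here $\hat f$ denotes an empirical law, and $c>0$ may depend on $\gamma$. NIPT has $Q(f)=\sum_jq_j(f_j)-\kappa$, where the $q_j$ are concave functions of the marginals.

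The ratio $Q/I$ has a positive maximum on $\{Q\ge0\}$. We rescale $Q$ and $c$ so that $Q\le I$, with $Q(f^*)=I(f^*)>0$ for some $f^*$. In this case put $\rho(g)=Q(g)/I(g)$.

## III. Randomized Information Projection Test

### A. Screening statistic

Let $q$ be a continuous function on $\mathcal P$ with $q\ge\underline q$ on $\mathcal G$. Define
$$K_q=\min\{I(f):q(f)\ge\underline q\},\qquad \rho_q=K_q/I_*\in[0,1].$$
For the concave global statistic of [8], $K_q$ is the value of an information projection. For a summary we take $q=K$ and $\underline q=K_*$. Then $q(\hat f)$ depends only on the summaries, and $K_q=K_*$.

### B. Clock

Measure time in units of $b/I_*$ and evidence in units of $b$. Suppose a false history keeps the first stage running for time $s$ and supplies evidence at rate $\rho$. The change then supplies evidence at rate $1$. A verification at age $T$ succeeds when $\rho s+T-s\ge1$, and a failure costs a fresh start.

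This motivates the following definition. Throughout, $\beta=1-\rho$. For a positive integrable random variable $T$ with $P(T\ge1)>0$, let $W_T=ET/P(T\ge1)$ and
$$\Delta_\rho(T)=\sup_{s\ge0:\,P(T>s)>0}E\big[T-s+W_T\mathbf 1\{T<1+\beta s\}\,\big|\,T>s\big],\tag{4}$$
$$C(\rho)=\inf_T\Delta_\rho(T).$$
We call the expectation in (4) the *cost at $s$*. The cost at $0$ is $W_T\ge1$. Clearly $C$ is nonincreasing and $C(1)=1$.

Let $x_\beta$ be the least positive zero of the deformed exponential [13]
$$\mathcal E(x)=\sum_{n\ge0}\beta^{n(n-1)/2}\frac{(-x)^n}{n!}.$$

**Theorem 1.**

*(a) For $0\le\rho\le1/2$,*
$$C(\rho)\ge1+\sqrt{\frac{1-2\rho}{2-2\rho}},$$
*with equality for $\rho\le(4-\sqrt{13})/3=0.1314\ldots$*

*(b) For $0<\rho<1$, we have $1<x_\beta<1/\rho$ and*
$$C(\rho)\le\frac1{\rho\,x_\beta},$$
*with equality for $\rho\ge1/2$.*

*(c) The infimum defining $C$ may be restricted to bounded $T$.*

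*In particular, $C\le C(0)=1+1/\sqrt2$, and $1<C(\rho)<\min\{2,1/\rho\}$ for $\rho<1$.*

*Sketch of proof.* The optimal clocks equalize the cost over a range of $s$. The lower bounds average the cost against suitable weights. The full proof is in Appendix A.

At $\rho=0$, an optimal clock equals $1$ with probability $\sqrt2-1$ and is otherwise uniform on $[1,1+1/\sqrt2]$. The fixed clock $T\equiv1$ gives the classical factor $2$.

### C. Algorithm

Fix a bounded clock $T$ and $\epsilon>0$. Let
$$\ell=\lceil\sqrt b\rceil,\qquad v=(1+\epsilon)b/I_*,\qquad N=\lceil vT/\ell\rceil,$$
and let $\omega=\max\{|q(f)-q(f')|:\|f-f'\|_1\le\ell^{-1/4}\}$. Divide each cycle into blocks of $\ell$ samples, with empirical laws $\hat f_1,\hat f_2,\ldots$. At the end of block $i$, proceed as follows.

1. If $q(\hat f_i)<\underline q-\omega$, reset.
2. Otherwise use the current coin to call a verification with probability $P(N=i\mid N\ge i)$. If none is called, continue to the next block.
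3. At a verification, raise the alarm if
$$Z_i=\sum_{j\le i}\big(\ell I(\hat f_j)-m\log(\ell+1)\big)\ge b,$$
and reset otherwise.

We call this the randomized information projection test (RIPT). Its second stage is a blockwise form of Hoeffding's test [14].

### D. Complexity

RIPT stores one histogram, a block counter and the number $Z_i$. It updates one count per sample and evaluates $q$ and $I$ once per block. It never optimizes over change points, affected subsets or post-change laws at run time.

## IV. Quickest Change Detection with Resets

We first bound the run length and delay of RIPT and then prove the converses. Every sketch below is completed in Appendix B.

### A. Average run length

**Theorem 2.** *RIPT is admissible for every $\gamma>1$.*

*Proof.* A block has at most $(\ell+1)^m$ possible empirical laws, and each such law $f$ has $P_\infty$-probability at most $e^{-\ell I(f)}$ [15]. Hence $e^{Z_i}$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $P_\infty(A)\le1/\gamma$. Now (2) follows from (1), and (3) follows from a union bound over the first $n$ cycles. ∎

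### B. Worst average detection delay

**Theorem 3.** *RIPT satisfies*
$$\mathrm{WADD}\le\big((1+\epsilon)\Delta_{\rho_q}(T)+o(1)\big)\,b/I_* .$$
*With $T$ and $\epsilon$ varying slowly with $\gamma$, its delay factor is at most $C(\rho_q)+o(1)$.*

*Sketch of proof.* Every block that passes the screen contributes evidence at rate at least $K_q-o(1)$. Post-change blocks contribute at rate at least $I_*-o(1)$. The delay from any history is then bounded by a cost in (4).

### C. Converse bounds

The converses use only the following consequence of (3):
$$P_\infty(A,\ \tau\le n)\le n/\gamma\quad\text{for all }n.\tag{5}$$

**Lemma 4.** *Fix $h\in\mathcal P$ and $g\in\mathcal G$. Let $P^n$ be the law under which the first $n$ samples follow $h$ and the rest follow $g$. If $\mathrm{WADD}_g<\infty$ and $w=E_gt_a$, then*
$$E^n\big[(\tau-n+w\mathbf 1_{A^c})\mathbf 1\{\tau>n\}\big]\le \mathrm{WADD}_g\,P^n(\tau>n).\tag{6}$$
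*Suppose also that (5) holds, that $n\le k=O(b)$, and that $nI(h)+(k-n)I(g)\le(1-\epsilon)b$ for a fixed $\epsilon>0$. Then $P^n(A,\tau\le k)$ is exponentially small in $b$.*

*Proof.* On $\{\tau>n\}$, the conditional delay for a change at $n+1$ is $E_{g,n+1}[\tau-n+w\mathbf 1_{A^c}\mid\mathcal F_n]$. Since $f_0>0$, the law $P^n$ has an $\mathcal F_n$-measurable density with respect to $P_{g,n+1}$. Integrating against this density gives (6).

Let $\Lambda$ be the log-likelihood ratio of $P^n$ to $P_\infty$ on $\mathcal F_k$. Under $P^n$ it is a sum of $k$ independent bounded terms, with total mean at most $(1-\epsilon)b$. By (5),
$$P^n(A,\tau\le k)\le P^n\big(\Lambda>(1-\epsilon/2)b\big)+k\,e^{-\epsilon b/2}.$$
Hoeffding's inequality completes the proof. ∎

**Theorem 5.** *Reset rules with a summary first stage that satisfy (5) obey, for each $g\in\mathcal G$,*
$$\mathrm{WADD}_g\ge\big(C(\rho(g))-o(1)\big)\,b/I(g).$$

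*Sketch of proof.* Apply Lemma 4 with $h=g^\circ$. The law of $\tau$ does not depend on $n$, so a rescaled limit of it is a clock. Inequality (6) bounds all of that clock's costs.

**Theorem 6.** *Reset rules with a CUSUM first stage that satisfy (5) obey, for each $g\in\mathcal G$,*
$$\mathrm{WADD}_g\ge\big(\min\{2,1/\rho(g)\}-o(1)\big)\,b/I(g).$$

*Sketch of proof.* Apply Lemma 4 with $h=f^*$. The resulting bound is affine in $c$, so its minimum lies at an endpoint of the feasible range.

The two terms in Theorem 6 are the delays of a fixed-block test and of the first stage alone with $c=b$. With a fixed threshold, combining the two stages never improves on the better of these. By Theorems 1 and 3, a random clock goes strictly below $\min\{2,1/\rho\}$ whenever $\rho<1$.

**Corollary 7.** *Suppose one element of $\mathcal G$ minimizes both $I$ and $K$. Over admissible reset rules with summary $\phi$,*
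$$\inf\mathrm{WADD}\sim C\!\left(\frac{K_*}{I_*}\right)\frac{\log\gamma}{I_*},$$
*and RIPT attains this value.*

*Proof.* Use Theorems 2 and 3 with $q=K$, and apply Theorem 5 at the common minimizer. ∎

The hypothesis holds when $\mathcal G$ is a singleton, when $\phi$ is constant, and in the networks of Section V. We next drop (3), which leaves the false alarm constraint of [8].

**Theorem 8.** *Let $\Gamma$ be the constant $C(\rho(g))$ of Theorem 5 or $\min\{2,1/\rho(g)\}$ of Theorem 6. Under (2) alone, the respective theorem holds with $\Gamma$ replaced by $\Gamma/(1+\rho(g)\Gamma)$.*

*Sketch of proof.* A short delay forces an upper bound on $E_\infty\tau$. By (1), condition (5) then holds with a smaller $\gamma$.

For constant $\phi$, Theorem 8 loses nothing. Thus $1+1/\sqrt2$ is the exact optimal factor in Lorden's original problem among tests on disjoint blocks of i.i.d. random length.

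Now consider $J$ independent sensors with a common pre-change law $p_0$. An unknown nonempty subset changes, each member to an unknown law in a compact set $\mathcal H\not\ni p_0$. The superlevel sets of [8] are examples. Let $p_*$ minimize $I(\cdot\|p_0)$ on $\mathcal H$, so that $I_*=I(p_*\|p_0)$, and put
$$r_J=\frac1{JI_*}\sum_x\frac{(p_*(x)-p_0(x))^2}{p_0(x)} .$$

**Corollary 9.** *Let $J$ be large enough that $r_J\le1/2$.*

*(a) Every admissible reset rule with a CUSUM first stage has asymptotic delay factor at least $2$. Under (2) alone, the factor is at least $2/(1+2r_J)$. This includes NIPT with any thresholds.*

*(b) For every permutation-invariant summary, the best asymptotic delay factor is $1+1/\sqrt2-O(1/J)$, with or without (3).*

*Proof.* Let $g_j$ be the law under which only sensor $j$ changes, to $p_*$, and let $\bar g=J^{-1}\sum_jg_j$. The ratios $g_j/f_0$ are independent under $f_0$, so
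$$I(\bar g)\le\operatorname{Var}_{f_0}(\bar g/f_0)=r_JI_* .$$
In (a), concavity gives $\min_jQ(g_j)\le Q(\bar g)\le I(\bar g)$. In (b), symmetry gives $K(g_j)=K(\bar g)\le I(\bar g)$. In both cases some $g_j$ has $I(g_j)=I_*$ and $\rho(g_j)\le r_J$. Part (a) follows from Theorems 6 and 8, and part (b) from Theorems 1–3 and 8. ∎

## V. Numerical Results

The values below are evaluations of our formulas, not simulations. Consider $J$ sensors that observe Bernoulli$(1/2)$ variables. Each affected sensor changes to its own unknown parameter in $[3/4,1]$. The summary is the number $Y$ of ones.

With the notation of Corollary 9, $\bar g/f_0=\frac12+\frac YJ$ is increasing in $Y$. Under any $g\in\mathcal G$, $Y$ is stochastically at least as large as under $g_1$. Therefore
$$K(g)\ge E_g\log\big(\tfrac12+\tfrac YJ\big)\ge E_{g_1}\log\big(\tfrac12+\tfrac YJ\big)=K(g_1)=I(\bar g),$$
and Corollary 7 applies with $\rho=I(\bar g)/I_*$. As in Corollary 9, every CUSUM first stage has $\min_j\rho(g_j)\le\rho$. The resulting delay factors for admissible rules are as follows.

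| $J$ | $\rho$ | Summary alone, $1/\rho$ | CUSUM first stage, lower bound | RIPT, $C(\rho)$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 |
| 2 | 0.5 | 2 | 2 | 1.344 |
| 8 | 0.1213 | 8.25 | 2 | 1.657 |
| 32 | 0.0300 | 33.4 | 2 | 1.696 |
| $\to\infty$ | 0 | $\infty$ | 2 | 1.707 |

The second row uses $x_{1/2}\approx1.48808$. For the three-sensor variance example of [8], where a factor below $6$ is reported, Theorem 3 gives a factor below $1.708$.

## VI. Conclusion

Resetting after a suppressed alarm has an unavoidable first-order cost when the first stage loses information. In a large network of identical sensors, a concave CUSUM with a fixed threshold pays a factor of at least $2$. With a symmetric summary the best factor tends to $1+1/\sqrt2$, and a random verification time attains it.

Three points remain open.

- For $0.1315<\rho<1/2$, we know $C$ only through (4) and the bounds of Theorem 1. For example, $1.5\le C(1/3)\le1.54$.
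- When $I$ and $K$ have no common minimizer, Theorems 3 and 5 may not match.
- For $\rho>0$, Theorem 8 bounds the gain from a head start but does not determine it.

## Appendix A. Properties of $C$

### A. Proof of Theorem 1(a)

*Lower bound.* Fix $T$ and write $W=W_T$, $\Delta=\Delta_\rho(T)$, $\delta=\Delta-W\ge0$ and $\alpha=W-\delta$. If $\alpha\le0$, then $\Delta\ge2W\ge2$ and we are done. Assume $\alpha>0$. By (4), for every $s\ge0$,
$$E\big[(T-s-\delta)\mathbf 1\{T>s\}\big]\le W\,P(T\ge1+\beta s).$$
Integration over $[0,\alpha]$ gives
$$E\int_0^{\alpha\wedge T}(T-s-\delta)\,ds\le\frac W\beta\,E(T-1)^+ .$$

Let $p=P(T\ge1)$ and $d=E[T;T<1]$, so that $E[T;T\ge1]=Wp-d$. On $\{T<1\}$ the integral is at least $-\delta T$. On $\{T\ge1\}$ it is at least $\alpha(T-\delta)-\alpha^2/2$, because the integrand is negative for $s>T$. Since $\alpha+\delta=W$, we obtain
$$\frac{p\alpha^2}2-Wd\le\frac W\beta\big((W-1)p-d\big).$$
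As $\beta\le1$, this implies $(2W-1)^2\ge1+2\beta\alpha^2$. By the Cauchy–Schwarz inequality,
$$\Delta=2W-\alpha\ge1+\sqrt{1+2\beta\alpha^2}-\alpha\ge1+\sqrt{1-\frac1{2\beta}} .$$
This is the stated bound.

*Attainment.* Let $a=(2\beta(2\beta-1))^{-1/2}$ and $W=\frac12+\beta a$. For $\rho<1/2$, the condition $\rho\le(4-\sqrt{13})/3$ is equivalent to $(1+\rho)a\le1$, that is, to
$$W-a\ge\beta a/2 .$$
Let $T$ be uniform on $[1,1+\beta a]$ with probability $a/W$, and equal to $1$ otherwise. Since $W(W-1)=\beta a^2/2$, we have $W_T=ET=W$.

The cost at $0$ is $W\le2W-a$. For $0<s<1$ it is $2W-s-(a-s)^+\le2W-a$. For $s\ge1$ it is at most $\beta a/2+W\le2W-a$. Finally, $2W-a=1+\sqrt{1-1/(2\beta)}$. ∎

### B. Proof of Theorem 1(b)

Put $L=1/\rho$ and $\sigma(s)=1+\beta s$. Then $L-\sigma(s)=\beta(L-s)$ and $\mathcal E'(x)=-\mathcal E(\beta x)$.

If $\mathcal E$ were positive on $[0,L)$, it would be strictly decreasing there, and
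$$\mathcal E(\beta L)-\mathcal E(L)=\int_{\beta L}^L\mathcal E(\beta x)\,dx>\mathcal E(\beta L).$$
This gives $\mathcal E(L)<0$, a contradiction. Hence $x_\beta$ exists and $x_\beta<L$. Since $\mathcal E'>-1$ on $(0,x_\beta]$, also $x_\beta>1$. Set $C_1=L/x_\beta$.

*Upper bound.* Let $s_n=(1-\beta^n)L$. For $W>0$ and $t\le L$, define the uniformly convergent series
$$R_W(t)=1+\sum_{n\ge1}\frac{(-1)^n\,\big((t-s_{n-1})^+\big)^n}{W^n\,n!\,\beta^{n(n-1)/2}} .$$
Termwise differentiation and substitution give
$$R_W'(t)=-\frac1WR_W\!\Big(\frac{t-1}\beta\Big)\quad(0<t<L),\qquad R_W(L)=\mathcal E(L/W).$$

Consider the set of $W>C_1$ for which $R_W>0$ on $[0,L]$. It is open and contains all large $W$. It is also closed in $(C_1,\infty)$: if $R_W\ge0$, then $R_W$ is nonincreasing, so $R_W\ge\mathcal E(L/W)>0$. The set is therefore all of $(C_1,\infty)$. It follows that $R=R_{C_1}$ is nonnegative and nonincreasing, with $R(L)=0$.

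Define $T\in[1,L]$ by $P(T\ge t)=R((t-1)/\beta)$. For $0\le s<L$,
$$E(T-s)^+=C_1R(s)=C_1P(T\ge\sigma(s)).$$
Thus $W_T=C_1$. Since $\sigma(s)>s$, the cost at every such $s$ equals $C_1$.

*Lower bound for $\beta\le1/2$.* We need two numerical estimates. The alternating series bound gives
$$\mathcal E(\tfrac32)\le-\tfrac12+\tfrac98\beta-\tfrac9{16}\beta^3+\tfrac{27}{128}\beta^6<0,$$
because this polynomial increases on $[0,\frac12]$ and is negative at $\frac12$. Hence $x_\beta<3/2$, and
$$\lambda:=\mathcal E(\beta x_\beta)\ge\mathcal E(\tfrac32\beta)\ge1-\tfrac32\beta+\tfrac98\beta^3-\tfrac9{16}\beta^6>\tfrac38\ge\beta\rho x_\beta=\frac\beta{C_1}.$$
The second polynomial decreases on $[0,\frac12]$ and exceeds $0.38$ at $\frac12$.

Let $\Omega(s)=\mathcal E(\beta(L-s)/C_1)$ on $[0,L]$. Then $\Omega(0)=\lambda$ and
$$C_1\Omega'(s)=\beta\,\Omega(\sigma(s)),\qquad 0<\Omega'\le\lambda\le\Omega\le1,\qquad \int_0^1\Omega=C_1\lambda .\tag{7}$$
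The last identity holds because $C_1\mathcal E((L-s)/C_1)$ is a primitive of $\Omega$ that vanishes at $0$.

Suppose $\Delta_\rho(T)<C_1$, and now put $\delta=C_1-W_T$. Since $1\le W_T<C_1<2$, we have $0<\delta<1$. Define
$$H_s(t)=(t-s)^+-C_1\mathbf 1\{t\ge\sigma(s)\}-\delta\mathbf 1\{s<t<\sigma(s)\}.$$
By (4), $EH_s(T)\le0$ for $0\le s<L$, with strict inequality for $s<1$. Therefore $E\Phi(T)<0$, where
$$\Phi(t)=\lambda\big(t-W_T\mathbf 1\{t\ge1\}\big)+\int_0^LH_s(t)\,\Omega'(s)\,ds .$$

We reach a contradiction by showing that $\Phi\ge0$. For $t\le L$, integration by parts gives $\lambda t+\int_0^t(t-s)\Omega'(s)\,ds=\int_0^t\Omega$.

- If $t<1$, then $\Phi(t)=\int_0^t(\Omega-\delta\Omega')\ge0$ by (7).
- If $1\le t\le L$, let $t'=(t-1)/\beta$, so that $0\le t-t'\le1$. By (7), $C_1\int_0^{t'}\Omega'=\int_1^t\Omega$. Hence $\Phi(t)=\delta\big(\lambda-\int_{t'}^t\Omega'\big)\ge0$.
- If $t>L$, the indicators are the same as at $L$, so $\Phi(t)\ge\Phi(L)\ge0$. ∎

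### C. Proof of Theorem 1(c)

For $\rho=0$, the optimal clock found above is bounded. For $\rho>0$, replace $T$ by $T\wedge(1/\rho)$. This does not increase $W_T$. For $s<1/\rho$ it changes neither $\{T>s\}$ nor $\{T<1+\beta s\}$. Hence no cost increases. ∎

## Appendix B. Proofs of Theorems

### A. Proof of Theorem 3

Let $\rho=\rho_q$. All estimates below are uniform in $g\in\mathcal G$ and in the history.

Call a post-change block *typical* if $\|\hat f-g\|_1\le\ell^{-1/4}$. A cycle has $O(\sqrt b)$ blocks, and
$$P_g(\|\hat f-g\|_1>x)\le2^me^{-\ell x^2/2}$$
by [16]. Thus the remaining blocks of a cycle are all typical except with probability at most some $\pi=o(1)$.

A typical block passes the screen and has $I(\hat f)\ge I_*-o(1)$. Since $\omega\to0$, compactness shows that every block that passes the screen has $I(\hat f)\ge K_q-o(1)$.

At a cost of at most $\ell$ samples, wait until the end of the block containing the change, and condition on everything up to then. Suppose no alarm has been raised and the current cycle has survived $j\ge0$ blocks. Put $s=j\ell/v$.

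By step 2, the index at which the coins next call a verification has the law of $N$ given $N>j$, that is, given $T>s$. It is independent of the future samples. Moreover,
$$v(T-s)\le(N-j)\ell\le v(T-s)+\ell .$$
If the remaining blocks are typical, the verification is reached and
$$Z_N\ge vsK_q+v(T-s)I_*-o(b)=(1+\epsilon)(T-\beta s)\,b-o(b).$$
For large $\gamma$, this is at least $b$ whenever $T\ge1+\beta s$.

Taking $j=0$ and using (1),
$$E_gt_a\le\frac{vET+\ell}{P(T\ge1)-\pi}=v\,(W_T+o(1)).$$
For general $j$, the expected remaining delay is at most
$$vE[T-s\mid T>s]+\ell+\big(P(T<1+\beta s\mid T>s)+\pi\big)E_gt_a\le v\Delta_\rho(T)+o(b).$$
This proves the first assertion. The second follows from Theorem 1(c) by a diagonal choice of $T$ and $\epsilon$. ∎

In the next three proofs, fix $g$ and write $I=I(g)$, $\rho=\rho(g)$, $u=b/I$ and $w=E_gt_a$. We suppose that $\mathrm{WADD}_g\le Du$ along a sequence $\gamma\to\infty$, and we bound $D$ from below.

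### B. Proof of Theorem 5

*A limiting measure.* Let $p=P_g(A)$. By (1), $p\ge1/w\ge1/(Du)$, so quantities that are exponentially small in $b$ are $o(p)$. Define a measure on $(0,\infty)$ by
$$\mu_\gamma(\cdot)=P_g(\tau/u\in\cdot)/p .$$
By (1), $\int t\,d\mu_\gamma=w/u\le D$, and hence $\mu_\gamma((x,\infty))\le D/x$.

By Helly's theorem, we may pass to a subsequence on which $w/u\to W$ and $\mu_\gamma((x,\infty))\to\mu((x,\infty))$ at every non-atom $x>0$ of a measure $\mu$ on $(0,\infty)$. This measure may have infinite mass near $0$. Fatou's lemma gives $\int t\,d\mu\le W$.

Lemma 4 with $n=0$ gives $P_g(A,\tau\le(1-\epsilon)u)=o(p)$. Thus $\mu_\gamma((1-\epsilon,\infty))\ge1-o(1)$ for each $\epsilon\in(0,1)$, and so $\mu([1,\infty))\ge1$.

*Its costs.* Fix a non-atom $s>0$. Take $h=g^\circ$ and $n=\lfloor su\rfloor$. Because $\phi g^\circ=\phi g$, the time $\tau$ has the same law under $P^n$ as under $P_g$. For $k=\lfloor(1+\beta s-\epsilon)u\rfloor$,
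$$nI(g^\circ)+(k-n)I=I\,(k-\beta n)\le(1-\epsilon)b+I .$$
Lemma 4 therefore gives $P^n(A,\ n<\tau\le k)=o(p)$; the event is empty if $k\le n$. Dividing (6) by $up$ yields
$$\int(t-s)^+d\mu_\gamma+\frac wu\,\mu_\gamma\big((s,1+\beta s-\epsilon)\big)\le D\,\mu_\gamma((s,\infty))+o(1).$$
Let $\gamma\to\infty$ and then $\epsilon\to0$. Lower semicontinuity of the left side gives
$$\int(t-s)^+d\mu+W\mu\big((s,1+\beta s)\big)\le D\,\mu((s,\infty)).\tag{8}$$
Approaching $s$ from above through non-atoms extends (8) to every $s>0$.

*A clock.* Fix $\eta\in(0,1)$, and let $T$ have the normalized restriction of $\mu$ to $(\eta,\infty)$ as its law. Then
$$W_T\le\frac{\int t\,d\mu}{\mu([1,\infty))}\le W .$$
By (8), the cost at each $s\ge\eta$ is at most $D$. The cost at $s<\eta$ exceeds the cost at $\eta$ by at most $\eta$. Hence $C(\rho)\le D+\eta$, and $\eta$ is arbitrary. ∎

### C. Proof of Theorem 6

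Since $c/\max Q\le E_g\tau\le Du$, we may pass to a subsequence on which $c/b\to z\in[0,\infty)$.

*Crossing times.* Extend $Q$ to nonnegative vectors by $\tilde Q(x)=\|x\|_1Q(x/\|x\|_1)$ and $\tilde Q(0)=0$. This function is continuous, concave and positively homogeneous, and hence superadditive.

Take $h=f^*$ and $n=\lfloor su\rfloor$, with $s\ge0$. Under $P^n$, the letter counts of the first $\lfloor ru\rfloor$ samples, divided by $u$, converge in probability to
$$x(r)=(r\wedge s)f^*+(r-s)^+g,$$
uniformly on bounded intervals. For $r'<r$,
$$\tilde Q(x(r))\ge\tilde Q(x(r'))+\tilde Q(x(r)-x(r')).$$
The first term on the right is nonnegative and the second is positive, since $Q(f^*)>0$ and $Q(g)>0$. Thus $S_{\lfloor ru\rfloor}/u$ converges locally uniformly to the strictly increasing function $\tilde Q(x(r))$. Consequently, $\tau/u$ converges in probability to the root of $\tilde Q(x(r))=zI$.

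For $s=0$ this root is $z/\rho$, so
$$Du\ge w\ge E_g\tau\ge(z/\rho-o(1))\,u .\tag{9}$$

*The threshold cannot be low.* Suppose $z<\rho$. Choose $r\in(z/\rho,1)$ and $k=\lfloor ru\rfloor$. Then
$$P_g(\tau>k)\le P_g\big(kQ(\hat f_{X_1^k})<c\big),$$
which is exponentially small by the continuity of $Q$ and the deviation bound of [16]. By Lemma 4, $P_g(A,\tau\le k)$ is also exponentially small. This contradicts $P_g(A)\ge1/(Du)$. Hence $z\ge\rho$.

*A forced suppression.* If $z\ge1$, then (9) gives $D\ge1/\rho$. Otherwise $\rho\le z<1$. Fix $t$ with
$$0<t<\frac{1-z}{1-\rho}\le1\le\frac z\rho .$$
Then $\tilde Q(tg)<zI$, so by continuity some $s>0$ satisfies $\tilde Q(sf^*+tg)=zI$. For this $s$, we have $\tau/u\to s+t$ under $P^n$.

Superadditivity and $Q(f^*)=I(f^*)$ give $sI(f^*)\le(z-\rho t)I$. Therefore
$$u\big(sI(f^*)+tI\big)\le\big(z+(1-\rho)t\big)b,\qquad z+(1-\rho)t<1 .$$
Lemma 4, with $k=\lfloor(s+t')u\rfloor$ and $t'$ slightly larger than $t$, now gives $P^n(A)\to0$. By (6) and (9), $D\ge t+z/\rho$. Letting $t$ increase,
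$$D\ge\frac z\rho+\frac{1-z}{1-\rho}.$$
The right side is affine in $z$. It equals $2$ at $z=\rho$ and $1/\rho$ at $z=1$. ∎

### D. Proof of Theorem 8

Fix $\epsilon>0$. We first find a law $h$ and an integer $n=\Theta(b)$ with $nI(h)\le(\rho D+\epsilon)b+O(1)$ that have the following property. From almost every history on which the first cycle is still running, $n$ further samples from $h$ end the cycle with probability at least a positive constant.

- For a summary first stage, take $h=g^\circ$ and $n=\lceil(D+\epsilon)u\rceil$. With samples from $g$, Markov's inequality and the delay bound give probability at least $\epsilon/(D+\epsilon)$. Replacing $g$ by $g^\circ$ does not change this probability.
- For a CUSUM first stage, take $h=f^*$ and $n=\lceil(\rho D+\epsilon)b/I(f^*)\rceil$. The derivation of (9) did not use (5), so $c\le(\rho D+o(1))b$. The window of these $n$ samples therefore exceeds $c$ with probability tending to one.

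The log-likelihood ratio of these samples against $f_0$ is $nI(h)+o(b)$ in probability. By a change of measure, for large $\gamma$ the corresponding conditional probability under $P_\infty$ is at least $e^{-(\rho D+2\epsilon)b}$. Applying this to successive groups of $n$ samples gives $E_\infty\tau\le n\,e^{(\rho D+2\epsilon)b}$. By (1) and (2),
$$P_\infty(A)\le\gamma^{-(1-\rho D-3\epsilon)}$$
for large $\gamma$.

If $\rho D\ge1$, the claim is immediate. Otherwise, for small $\epsilon$, condition (5) holds with $\gamma^{1-\rho D-3\epsilon}$ in place of $\gamma$. Theorem 5 or 6 then gives $D\ge(1-\rho D-3\epsilon)\Gamma$. Letting $\epsilon\to0$ gives $D\ge\Gamma/(1+\rho\Gamma)$. ∎
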